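\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,parskip,geometry,times,hyperref}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1.}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{For Which Averages Are the Trade-Offs in Fair Risk Scores Inherent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan and Raghavan showed that when base rates differ, an
imperfect risk score cannot be calibrated within two groups and also give them
the same average score in each outcome class. We ask how much this depends on the
meaning of ``average,'' and answer the question for every summary that is monotone
and continuous in the scores. A single one-parameter family of averages forces the
trade-off, and the arithmetic mean is its only member that treats the two outcomes
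symmetrically. For every other average, some calibrated score rates the group with
the higher base rate strictly \emph{lower} in both classes. If the average is also
continuous in the population weights, all three fairness conditions can be met
exactly, on an open set of unequal base rates. The characterization is stable: a
symmetric average that forces the trade-off whenever the base log-odds differ by
more than $\eps$ is within $O(\sqrt{\eps/\log(1/\eps)})$ of the arithmetic mean,
and this rate is optimal.
\end{abstract}

\section{Introduction}

An audit of a risk tool often begins by sorting people according to what
eventually happened to them. The auditor takes the defendants who were not
rearrested, or the patients who turned out to be healthy, and asks whether those
in one group received higher scores than those in another. Each group has a whole
distribution of scores, so the comparison requires a way of reducing a
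distribution to a number.

Kleinberg, Mullainathan and Raghavan \cite{kmr} use the arithmetic mean, and prove
that the result of such an audit is then largely settled in advance. If the scores
are calibrated and imperfect, the group with the higher base rate has the higher
mean score among the negative instances, among the positive instances, or both.
This is commonly read as a conflict between two principles: scores should be
truthful probabilities, and people with the same outcome should be scored alike on
average. But the second principle does not say which average to use.

\xhdr{Two examples}
Suppose first that the auditor reports medians. In group 1, seventy people have
score $0.4$, of whom 28 are positive, and thirty have score $0.9$, of whom 27 are
positive. In group 2 everyone has score $0.5$ and half are positive. The scores are
calibrated, and group 1 has the higher base rate. Yet its median score is $0.4$ in
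both classes, against $0.5$ for group 2. The audit finds a disparity in the
opposite direction from the one that the base rates suggest.

One might blame this on the median's insensitivity to individual scores. So suppose
instead that the harm of a score grows quadratically, and the auditor reports root
mean squares. In group 1, three people have score $0$, and two have score $1/2$, of
whom one is positive. In group 2, sixteen people have score $1/4$, of whom four are
positive, and one has score $1$. The scores are calibrated and the base rates are
$1/5$ and $5/17$. In both groups, the root mean square is $1/4$ in the negative
class and $1/2$ in the positive class. Here there is no trade-off at all.

\xhdr{The present work: A converse to the impossibility theorem}
We determine which averages behave like the arithmetic mean and which behave like
these examples, without assuming that an average is given by any kind of formula.
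The examples turn out to be typical. Up to a rescaling of the odds, the
impossibility theorem characterizes the arithmetic mean.

\subsection{Formulating the Question}

\xhdr{Instances and risk assignments}
We work in the model of \cite{kmr}. An \emph{instance} has finitely many feature
vectors $\sigma$. A fraction $a_{t\sigma}$ of group $t\in\{1,2\}$ has vector
$\sigma$, and in either group a fraction $p_\sigma$ of these people are positive.
We assume that the base rates $\rho_t=\sum_\sigma a_{t\sigma}p_\sigma$ lie in
$(0,1)$. The instance allows \emph{perfect prediction} if $p_\sigma\in\{0,1\}$ for
every $\sigma$ that occurs. A \emph{risk assignment} distributes the people with
each feature vector, possibly at random, over finitely many bins labeled with
scores in $[0,1]$. It is \emph{calibrated within groups} if, in each group, a
fraction $v$ of the people in a bin with score $v$ are positive. The
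\emph{identity assignment}, which gives $\sigma$ the score $p_\sigma$, always has
this property.

\xhdr{Averages}
All distributions in this paper are finitely supported on $[0,1]$, and $\delta_v$
is the point mass at $v$. An \emph{average} is a real function $M$ on distributions
with three properties.
\begin{itemize}
\item \emph{Unanimity.} $M(\delta_v)=v$.
\item \emph{Monotonicity.} Moving mass to higher scores does not decrease $M$.
\item \emph{Continuity in the scores.} For fixed weights $\lambda_i$, the value
$M(\sum_{i=1}^n\lambda_i\delta_{v_i})$ is continuous in
$(v_1,\dots,v_n)\in[0,1]^n$.
\end{itemize}
The first two properties place $M(\mu)$ between the least and greatest scores in
the support of $\mu$. The definition covers quantiles, trimmed means, expectiles
and all power means, including the geometric and harmonic means.

An average is \emph{symmetric} if replacing each score $v$ by $1-v$ replaces $M$
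by $1-M$, so that it does not matter which outcome is called positive. It is
\emph{regular} if $M(\sum_i\lambda_i\delta_{v_i})$ is jointly continuous in the
scores and the weights $\lambda_i\ge0$. Trimmed means, expectiles and power means
with positive exponent are regular.

\xhdr{Fairness and reversals}
Fix $M$. Let $x_t$ and $y_t$ be its values on the scores of the negative and the
positive members of group $t$. An assignment that is calibrated within groups is
\emph{$M$-fair} if $x_1=x_2$ and $y_1=y_2$. For the arithmetic mean, these are the
three conditions of \cite{kmr}. An assignment that is calibrated within groups is a
\emph{reversal} if
\[
\rho_1>\rho_2,\qquad x_1<x_2,\qquad y_1<y_2 .
\]
Write $r(v)=v/(1-v)$ for the odds. The \emph{reversal gap} $\Gamma(M)$ is the
supremum of $\log\bigl(r(\rho_1)/r(\rho_2)\bigr)$ over all reversals in all
instances, and is $0$ if there are none.

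\subsection{Determining Which Averages Force a Trade-Off}

The arithmetic mean has no reversal, because calibration gives
$x_t=r(\rho_t)(1-y_t)$. This argument survives if we multiply all odds by a constant
before averaging. For $0<c<\infty$, let
\[
\phi_c(v)=\frac{cv}{cv+1-v},\qquad
M_c(\mu)=\phi_c^{-1}\Bigl(\int\phi_c\,d\mu\Bigr).
\]
Thus $M_1$ is the arithmetic mean. The limit $M_\infty(\mu)=(\int v^{-1}d\mu)^{-1}$
is the harmonic mean, and $M_0(\mu)=1-(\int(1-v)^{-1}d\mu)^{-1}$ is its mirror
image; here $1/0=\infty$ and $1/\infty=0$. We call $M_c$, for $c\in[0,\infty]$, a
\emph{tilted mean}. Our first result says that there are no further examples.

\begin{theorem}\label{thm:main}
An average has no reversal if and only if it is a tilted mean. In particular, the
arithmetic mean is the only symmetric average with no reversal.
\end{theorem}

For regular averages, the same family determines whether the three conditions can
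hold exactly. When they can, this does not depend on a coincidence in the data.

\begin{theorem}\label{thm:fair}
Let $M$ be a regular average. If $M$ is a tilted mean, then an $M$-fair assignment
exists only under perfect prediction or equal base rates. Otherwise both of the
following hold.
\begin{itemize}
\item[(a)] The identity assignment is $M$-fair in some instance with unequal base
rates, in which every feature vector occurs in both groups and has $0<p_\sigma<1$.
\item[(b)] There are a nonempty open set $U$ of pairs of unequal base rates and a
number $\theta>0$ with the following property. Every instance in which the features
reveal the group, $(\rho_1,\rho_2)\in U$, and
$\sum_\sigma a_{t\sigma}p_\sigma(1-p_\sigma)\le\theta$ for both $t$, has an
$M$-fair assignment.
\end{itemize}
\end{theorem}

In part (b), sufficiently good prediction takes over the role that only perfect
prediction can play for the arithmetic mean.

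These results would matter less if an average far from the arithmetic mean could
confine its reversals to nearly equal base rates. Our last theorem determines how
far such an average can be.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that the following holds for all
sufficiently small $\eps>0$. Every symmetric average with $\Gamma(M)\le\eps$
satisfies
\[
\sup_\mu|M(\mu)-M_1(\mu)|\le C\sqrt{\frac{\eps}{\log(1/\eps)}} .
\]
For some symmetric regular average with $\Gamma(M)\le\eps$, the left-hand side is at
least $C^{-1}\sqrt{\eps/\log(1/\eps)}$.
\end{theorem}

We do not suggest that an auditor should pick whichever average makes a disparity
disappear. If people are harmed in proportion to their scores, the arithmetic mean
is the relevant summary and the trade-off stands. Our results show that some
judgment of this kind is needed to reach that conclusion.

\subsection{Further Related Work}

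Chouldechova \cite{choul} proved a counterpart of the theorem of \cite{kmr} for
binary predictions. Pleiss et al.~\cite{pleiss} extended the theorem to pairs of
linear cost constraints on the class means, and Elzayn and Goldin \cite{eg} embed
it in an identity relating miscalibration, imbalance in the class means, and
squared error. Requiring the entire class distributions to agree, as in equalized
odds \cite{hps}, implies balance for every average; the conflict of that requirement
with calibration is unaffected by our results. Smola and Smola \cite{smola} study
finite lists of criteria, and recover the conflict approximately as the list grows.

The closest possibility result is due to Lazar Reich and Vijaykumar \cite{rv}. They
characterize when a calibrated score can have equal error rates at a fixed
threshold, and so show that balance in one particular nonlinear function of the
score can be compatible with calibration. We treat the summary itself as the
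unknown, and we know of no earlier classification of the summaries for which the
impossibility holds.

Two of our ingredients have precedents. Padding a group with low-risk people
changes its error rates while preserving calibration, a point discussed by
Corbett-Davies et al.~\cite{cd}. The identity that makes tilted means work is the
one behind Bennett's acceptance ratio method and bridge sampling
\cite{bennett,mw}. Finally, there is a long tradition of characterizing averages by
axioms, such as consistency under merging subpopulations \cite{kolm,nagumo} or
additivity over independent sums \cite{mpst}. We assume no such rule. The
linearity of the average is a consequence of the trade-off.

\section{The Characterization Theorem}\label{sec:main}

\xhdr{Informal overview}
Adding negative people with score $0$ to a group lowers $x$ and leaves $y$ alone.
Adding positive people with score $1$ raises $y$ and leaves $x$ alone. Both
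operations preserve calibration, and each multiplies the base odds by a known
factor. We use them to show that, in the absence of reversals, $x$ and $y$ determine
the base rate by the same formula as for some tilted mean.

It remains to pass from the formula to the average. The positive class of one
calibrated population can serve as the negative class of another, so each
distribution lies in an infinite chain. The formula forces the discrepancy between
$M$ and the mean to alternate in sign along the chain. Far along the chain,
monotonicity bounds the discrepancy on one side, and alternation then forces it to
vanish.

\xhdr{Definitions and notation}
Describe a group by its score distribution $\alpha$ in the negative class, its
score distribution $\beta$ in the positive class, and its base odds
$m\in(0,\infty)$. Calibration gives
\begin{equation}\label{eq:cal}
v\,\alpha(v)=m\,(1-v)\,\beta(v)\qquad\text{for all }v\in[0,1].
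\end{equation}
We call a triple $(\alpha,\beta,m)$ satisfying \eqref{eq:cal} a \emph{profile}, and
write $x=M(\alpha)$ and $y=M(\beta)$. Any two profiles arise together from an
identity assignment: use one feature vector, with $p_\sigma=v$, for each score $v$.
Since $\beta(0)=\alpha(1)=0$ and $\beta/\alpha=r/m$ is increasing, $\beta$
stochastically dominates $\alpha$, and so $x\le y$. A measure or profile is
\emph{interior} if all its scores lie in $(0,1)$. An interior profile has
$0<x\le y<1$.

\xhdr{Tilted means have no reversal}
Let $0<c<\infty$. Since $\phi_c=cr(1-\phi_c)$ on $(0,1)$, equation \eqref{eq:cal}
gives $\phi_c\alpha=cm(1-\phi_c)\beta$ there, and both sides vanish at $0$ and $1$.
Summing over scores, we obtain for $M=M_c$
\begin{equation}\label{eq:bennett}
\phi_c(x)=cm\,(1-\phi_c(y)).
\end{equation}
Hence $m_1>m_2$ and $y_1<y_2$ imply $x_1>x_2$. For $M_\infty$, equation
\eqref{eq:cal} gives $m(1-y)=y(1-\alpha(0))$. In a reversal $x_2>0$, so
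$\alpha_2(0)=0$ and $m_2=r(y_2)>r(y_1)\ge m_1$, a contradiction. The case of $M_0$
follows by exchanging the two classes.

\xhdr{Recovering the base rate from the two averages}
For $x,y\in(0,1)$, put
\[
F_c(x,y)=\frac{\phi_c(x)}{c(1-\phi_c(y))}=r(y)\frac{\phi_c(x)}{\phi_c(y)}
\quad(0<c<\infty),\qquad F_0(x,y)=r(x),\qquad F_\infty(x,y)=r(y).
\]
We carry out the first step with an error term, for use in
Section~\ref{sec:approx}. Given $\eps\ge0$, write $a\approx_k b$ if
$e^{-k\eps}b\le a\le e^{k\eps}b$.

\begin{lemma}\label{lem:formula}
If $\Gamma(M)\le\eps$, there is $c\in[0,\infty]$ such that
$m\approx_{21}F_c(x,y)$ for every interior profile. If $M$ is symmetric, we may take
$c=1$.
\end{lemma}

\begin{proof}
The hypothesis says that for any two profiles,
\begin{equation}\label{eq:compare}
x_1<x_2\ \text{ and }\ y_1<y_2\quad\Longrightarrow\quad m_1\le e^\eps m_2 .
\end{equation}

\emph{Test profiles.} For $0<v<1$ and $p,q\in(0,1]$, the triple
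\[
\Pi(v,p,q)=\bigl(p\delta_v+(1-p)\delta_0,\ \ q\delta_v+(1-q)\delta_1,\ \
r(v)p/q\bigr)
\]
is a profile. Its averages are
\[
X(p,v)=M(p\delta_v+(1-p)\delta_0),\qquad Y(q,v)=M(q\delta_v+(1-q)\delta_1),
\]
and we use this notation for all $p,q,v\in[0,1]$. Both functions are continuous and
nondecreasing in $v$. Also $X$ is nondecreasing in $p$, $Y$ is nonincreasing in $q$,
and $X(1,v)=Y(1,v)=v$. For $0\le u<w\le1$, define
\[
P(u,w)=\inf\{p:X(p,w)>u\},\qquad Q(u,w)=\inf\{q:Y(q,u)<w\}.
\]
Both sets contain $1$ and omit $0$. Suppose $0<u<w<1$, and take $p$ and $q$ in these
sets. Applying \eqref{eq:compare} to $\Pi(u,1,q)$ and $\Pi(w,p,1)$ gives
$r(u)/q\le e^\eps r(w)p$. Hence $P(u,w)$ and $Q(u,w)$ are positive.

\emph{Comparison with a test profile.} Fix $0<u<v<w<1$ and let
$R=r(v)P(u,v)/Q(v,w)$. We claim that every profile satisfies
\begin{align}
x>u,\ y\ge w&\quad\Longrightarrow\quad R\le e^\eps m,\label{eq:low}\\
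x\le u,\ y<w&\quad\Longrightarrow\quad m\le e^\eps R.\label{eq:up}
\end{align}
For \eqref{eq:low}, take $0<p<P(u,v)$ and $q$ with $Y(q,v)<w$. Both averages of
$\Pi(v,p,q)$ are strictly below those of the given profile, so
$r(v)p/q\le e^\eps m$. Now let $p\to P(u,v)$ and $q\to Q(v,w)$. For \eqref{eq:up},
take $p$ with $X(p,v)>u$ and $0<q<Q(v,w)$. Both averages of $\Pi(v,p,q)$ are then
strictly above those of the given profile, and we pass to the limit in the same way.

\emph{Multiplicativity.} We apply these implications to four kinds of test profile.
\begin{itemize}
\item \eqref{eq:low} applies to $\Pi(w,p,1)$ when $X(p,w)>u$.
\item \eqref{eq:up} applies to $\Pi(w',p,1)$ when $w'<w$ and $p<P(u,w)$.
\item \eqref{eq:up} applies to $\Pi(u,1,q)$ when $Y(q,u)<w$.
\item \eqref{eq:low} applies to $\Pi(u',1,q)$ when $u'>u$ and $q<Q(u,w)$.
\end{itemize}
Letting $w'\to w$, $u'\to u$, $p\to P(u,w)$ and $q\to Q(u,w)$ gives
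\begin{equation}\label{eq:R}
r(w)P(u,w)\ \approx_1\ R\ \approx_1\ r(u)/Q(u,w).
\end{equation}
In particular, for all $0<u<w<1$,
\begin{equation}\label{eq:PQ}
P(u,w)Q(u,w)\approx_2 r(u)/r(w).
\end{equation}
Use \eqref{eq:PQ} to eliminate either $Q(v,w)$ or $P(u,v)$ from the definition of
$R$. Then \eqref{eq:R} becomes
\[
P(u,w)\approx_3P(u,v)P(v,w),\qquad Q(u,w)\approx_3Q(u,v)Q(v,w).
\]

\emph{Passing to the endpoints.} On $(0,1)$, define the monotone functions
$f(u)=P(u,1)$ and $g(w)=Q(0,w)$. As $w\uparrow1$, the sets $\{p:X(p,w)>u\}$ increase
to $\{p:X(p,1)>u\}$, by continuity in the scores. So $P(u,w)\to f(u)$. Likewise
$Q(u,w)\to g(w)$ as $u\downarrow0$. Therefore, for $0<u<w<1$,
\begin{equation}\label{eq:fg}
f(u)\approx_3P(u,w)f(w),\qquad g(w)\approx_3g(u)Q(u,w).
\end{equation}
It follows that each of $f$ and $g$ is either positive everywhere or zero
everywhere.

The two functions are linked by the identity $Y(q,0)=X(1-q,1)$, which gives
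\[
f(u)=\inf\{p:X(p,1)>u\},\qquad 1-g(u)=\sup\{p:X(p,1)<u\}.
\]
These numbers agree unless $X(\cdot,1)$ equals $u$ on an interval of positive
length, which happens for at most countably many $u$. So $f+g=1$ on a dense set.

\emph{Identifying $c$.} If $f\equiv0$, then $g\equiv1$ by monotonicity, and
\eqref{eq:R} and \eqref{eq:fg} give $R\approx_4r(u)=F_0(u,w)$. If $g\equiv0$, they
similarly give $R\approx_4F_\infty(u,w)$. Otherwise let $c=f(1/2)/g(1/2)$. By
\eqref{eq:PQ} and \eqref{eq:fg},
\[
\frac{f(u)}{g(u)}\cdot\frac{g(w)}{f(w)}\approx_8\frac{r(u)}{r(w)},
\]
so $f/g\approx_8cr$. Wherever $f+g=1$, this implies $f\approx_8cr/(1+cr)=\phi_c$.
Since $f$ is monotone and $\phi_c$ is continuous, $f\approx_8\phi_c$ everywhere.
Hence
\[
R\approx_4r(w)f(u)/f(w)\approx_{16}F_c(u,w).
\]
In all cases, then, $R\approx_{20}F_c(u,w)$. If $M$ is symmetric, we have
$g(w)=f(1-w)$. Neither function can then vanish, and $c=1$.

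Finally, take an interior profile. Apply \eqref{eq:low} with $w=y$ and
$u\uparrow x$, and apply \eqref{eq:up} with $u=x$ and $w\downarrow y$. The lemma
follows from the continuity of $F_c$.
\end{proof}

\xhdr{The chain of populations}
For an interior measure $\mu$ of any total mass $|\mu|>0$, write
$M(\mu)=M(\mu/|\mu|)$, and define its \emph{excess} by
\[
H(\mu)=|\mu|\,M(\mu)-\int v\,d\mu,\qquad H(0)=0.
\]
For an integer $n$, let $r^n\mu$ be the measure with mass $r(v)^n\mu(v)$ at $v$. Then
\begin{equation}\label{eq:chain}
\bigl(\mu/|\mu|,\ \ r\mu/|r\mu|,\ \ |r\mu|/|\mu|\bigr)
\end{equation}
is an interior profile. In particular, every interior distribution occurs both as a
negative class and as a positive class. Since $\int v\,d\mu=\int(1-v)\,d(r\mu)$, we
also have
\begin{equation}\label{eq:sum}
H(\mu)+H(r\mu)=|\mu|\,M(\mu)-|r\mu|\,\bigl(1-M(r\mu)\bigr).
\end{equation}

\xhdr{Recovering the average from the formula}
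Suppose that $M$ has no reversal, and apply Lemma~\ref{lem:formula} with $\eps=0$.
By continuity in the scores, it suffices to show $M=M_c$ on interior distributions.
If $c=0$, the lemma says that $r(M(\alpha))=m=\int r\,d\alpha$, which means $M=M_0$.
If $c=\infty$, it says that $1/r(M(\beta))=1/m=\int r^{-1}d\beta$, which means
$M=M_\infty$.

If $0<c<\infty$, relabel each score $v$ as $\phi_c(v)$ and each value of $M$ as
$\phi_c(M)$. This produces another average, and it maps the profiles with base odds
$m$ bijectively to those with base odds $cm$. The new average satisfies the
conclusion of the lemma with $c=1$, so we may assume $c=1$. Applied to
\eqref{eq:chain}, the lemma then says that the right-hand side of \eqref{eq:sum}
vanishes. Hence
\[
H(r^n\mu)=(-1)^nH(\mu)\qquad\text{for every integer }n.
\]

First suppose that $\mu$ is supported in $[1/2,1)$, and let $\mu_>$ be its part
strictly above $1/2$. Since $M(r^{-n}\mu)\ge1/2$,
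\[
(-1)^nH(\mu)=H(r^{-n}\mu)\ge\int(\tfrac12-v)\,d(r^{-n}\mu)\ge-|r^{-n}\mu_>|.
\]
The last quantity tends to $0$ as $n\to\infty$. Using both even and odd $n$, we get
$H(\mu)=0$.

For general $\mu$, write $\mu=\mu_<+\mu_\ge$, splitting at $1/2$. If $\mu_\ge\ne0$,
monotonicity gives $M(r^n\mu)\le M(r^n\mu_\ge)\le1$, and so
\[
(-1)^nH(\mu)=H(r^n\mu)\le H(r^n\mu_\ge)+|r^n\mu_<|=|r^n\mu_<|.
\]
The same bound is immediate if $\mu_\ge=0$. It tends to $0$, so again $H(\mu)=0$.
Thus $M$ is a tilted mean. Since $M_c(\frac12\delta_0+\frac12\delta_1)=1/(1+c)$, the
only symmetric tilted mean is $M_1$. Theorem~\ref{thm:main} follows.

\xhdr{Some comments on continuity}
Continuity at the scores $0$ and $1$ cannot be dropped. Let
\[
\kappa(v,v')=\frac{vv'}{vv'+(1-v)(1-v')},\qquad\kappa(0,1)=\kappa(1,0)=\tfrac12,
\]
and let $M^*(\mu)$ be the number $u$ with $\kappa(u,u)=\iint\kappa\,d\mu\,d\mu$.
This rule is unanimous, monotone and symmetric, and it is continuous in the scores
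except where $0$ and $1$ are both present. It is not the arithmetic mean, since
$M^*(\frac12\delta_0+\frac12\delta_{1/2})=1/(1+\sqrt7)$. But applying
\eqref{eq:cal} in each variable gives $\kappa(x,x)=m^2(1-\kappa(y,y))$, so $M^*$ has
no reversal.

\section{Satisfying All Three Conditions}

We now prove Theorem~\ref{thm:fair}. The means $M_0$ and $M_\infty$ are not regular,
so a regular tilted mean satisfies \eqref{eq:bennett}. If two groups have the same
$x$ and $y$ but different $m$, that equation forces $x=0$ and $y=1$. Then every
negative person has score $0$ and every positive person has score $1$, which
requires perfect prediction.

For the rest of the section, $M$ is regular and is not a tilted mean. The idea is
to deform a reversal until the averages meet. We use the Poincar\'e--Miranda theorem
\cite{miranda}: two continuous functions on a rectangle have a common zero if the
first is $\le0$ on one side and $\ge0$ on the opposite side, and the second has the
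same property for the other pair of sides.

It is convenient to describe a group by its overall score distribution $\nu$. Any
$\nu$ with mean $\rho\in(0,1)$ gives a profile, with $\alpha=(1-v)\nu/(1-\rho)$ and
$\beta=v\nu/\rho$. By regularity, the point $z(\nu)=(x,y)$ depends continuously on
the scores and weights of $\nu$. Theorem~\ref{thm:main} supplies a reversal
$\nu_1,\nu_2$, and after moving its scores slightly we may take it to be interior.
Thus
\[
\rho_1>\rho_2,\qquad 0<x_1<x_2,\qquad y_1<y_2<1.
\]

\xhdr{A fair identity assignment}
For $a,b\in[0,T]$ and small $\eta\ge0$, let $\nu_1'$ and $\nu_2'$ be the
normalizations of
\[
\nu_1+a\delta_{1-\eta}+\eta\omega\quad\text{and}\quad\nu_2+b\delta_\eta+\eta\omega,
\qquad\text{where }\omega=\nu_1+\nu_2+\delta_\eta+\delta_{1-\eta}.
\]
At $\eta=0$ we have $x_1'=x_1$, $y_2'=y_2$ and
$\rho_1'-\rho_2'\ge\rho_1-\rho_2$. Moreover $y_1'\to1$ as $a\to\infty$, and
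$x_2'\to0$ as $b\to\infty$. So for large $T$, the difference $y_1'-y_2'$ is negative
at $a=0$ and positive at $a=T$, while $x_1'-x_2'$ is negative at $b=0$ and positive
at $b=T$. By uniform continuity, these signs and the inequality $\rho_1'>\rho_2'$
persist for small $\eta>0$. A common zero gives two interior distributions with the
same support, the same averages and different base rates. This proves (a).

\xhdr{An open set of base rates}
Fix $\rho\in(\rho_2,\rho_1)$ and consider
\[
\pi_p=p\delta_\rho+(1-p)\bigl(\rho\delta_1+(1-\rho)\delta_0\bigr),
\qquad 0\le p\le1.
\]
The curve $z(\pi_p)=(X(p,\rho),Y(p,\rho))$ runs from $(0,1)$ to $(\rho,\rho)$, with
$x$ nondecreasing and $y$ nonincreasing. It therefore has exactly one point at each
value of $h=y-x\in[0,1]$, and this point depends continuously on $h$. For a point
$z=(x,y)$ with $0\le x\le y\le1$, let $D(z)$ be the number such that
$z-(D(z),D(z))$ lies on the curve. Then $D$ is continuous, and $D$ and $h$ together
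determine $z$.

We cannot have $D(z(\nu_1))\ge0\ge D(z(\nu_2))$, since one point of the curve would
then be strictly below another in both coordinates. So for some $t$, the number
$D(z(\nu_t))$ has strictly the opposite sign from
$D(z(\delta_{\rho_t}))=\rho_t-\rho$. Let $\zeta_q=q\nu_t+(1-q)\delta_{\rho_t}$, and
consider two functions of $(p,q)\in[0,1]^2$:
\[
D(z(\zeta_q))-D(z(\pi_p)),\qquad h(z(\pi_p))-h(z(\zeta_q)).
\]
The first has strictly opposite signs at $q=0$ and $q=1$. The second is strictly
positive at $p=0$, because $\zeta_q$ is interior. It is nonpositive at $p=1$, because
$\pi_1$ is a point mass.

Now perturb both families. Translate all scores of $\zeta_q$ by $\xi$. In $\pi_p$,
replace $\rho$ by $\rho'$, and replace the two-point distribution by the one on
$\{\eta,1-\eta\}$ with mean $\rho'$. Keep $D$ unchanged. For a small fixed $\eta>0$
and all sufficiently small $|\xi|$ and $|\rho'-\rho|$, the three strict sign
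conditions persist. The fourth also holds, because $\pi_1$ is still a point mass. So
the two functions have a common zero. Hence for every pair of base rates
$(\rho_t+\xi,\rho')$ in a small open square $U$, there are two distributions on
$[\eta,1-\eta]$ with these means and the same point $z$.

\xhdr{Realizing the distributions in a given instance}
Take an instance as in (b). The features reveal the group, so we may treat each
group separately. Consider one with base rate $\bar\rho$ and target distribution
$\nu$. Divide it into a low pool, where $p_\sigma\le1/2$, and a high pool. The
positive people in the low pool and the negative people in the high pool have total
mass at most $2\theta$. So if $\theta$ is small enough, uniformly over $U$, the
fractions of positive people in the two pools are $a\le\eta$ and $b\ge1-\eta$.

The pools have masses $(b-\bar\rho)/(b-a)$ and $(\bar\rho-a)/(b-a)$. For each score
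$v$, form a bin by drawing at random a mass $\nu(v)(b-v)/(b-a)$ from the low pool and
a mass $\nu(v)(v-a)/(b-a)$ from the high pool. This uses both pools exactly, and the
bin has mass $\nu(v)$ and a fraction $v$ of positive people. This proves (b).

\xhdr{How far apart the base rates can be}
For an average of the form $\phi^{-1}(\int\phi\,d\mu)$, where $\phi$ is an increasing
homeomorphism of $[0,1]$, there is an exact answer. Let $k(v)=r(\phi(v))/r(v)$. By
\eqref{eq:cal}, if a profile has some score in $(0,1)$, then
$\phi(x)/(m(1-\phi(y)))$ is a weighted mean of values of $k$. So the ratio of base
odds in an imperfect fair assignment is at most $\sup k/\inf k$. This bound cannot be
improved: for $u<w$, the profiles
\[
\Pi\Bigl(w,\frac{\phi(u)}{\phi(w)},1\Bigr)\quad\text{and}\quad
\Pi\Bigl(u,1,\frac{1-\phi(w)}{1-\phi(u)}\Bigr)
\]
both have averages $(u,w)$, and their base odds have ratio $k(u)/k(w)$. For a power
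mean with any positive exponent other than $1$, the ratio is unbounded.

\section{The Approximate Characterization}\label{sec:approx}

Here we prove the upper bound in Theorem~\ref{thm:approx}. The matching construction
is in the Appendix.

Let $M$ be symmetric with $\Gamma(M)\le\eps$, and put
$\eps'=e^{21\eps}-1=O(\eps)$. By Lemma~\ref{lem:formula}, the two terms on the right
of \eqref{eq:sum} are within a factor $e^{21\eps}$ of each other. Hence
\begin{equation}\label{eq:near}
|H(\mu)+H(r\mu)|\le\eps'\min(|\mu|,|r\mu|).
\end{equation}
By symmetry and continuity, it suffices to bound $H(\mu)$ from above for interior
distributions $\mu$. We write $\ell=\log r(v)$ for the log-odds of a score.

We can no longer go arbitrarily far along the chain, since the error in
\eqref{eq:near} grows with $|r^n\mu|$. Instead we go a short way in one direction,
where the low scores have little mass and can be moved inward cheaply. This lets us
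go further in the other direction and move the high scores inward. We alternate
until all scores are close to $1/2$.

\xhdr{A single step}
Given an integer $n\ge1$ and $L>0$, set $s=(-1)^n$. To \emph{clip} $\mu$ at $(n,L)$,
take each atom with $s\ell=-d<-L$, move it to $s\ell=-L$, and multiply its mass by
$e^{-n(d-L)}$.

\begin{lemma}\label{lem:clip}
If $\mu'$ is obtained by clipping $\mu$ at $(n,L)$, then
\[
H(\mu)\le H(\mu')+\frac{e^{-(n+1)L}}{n}\bigl(|\mu|-|\mu'|\bigr)
+2\eps'\sum_{j=0}^{n-1}|r^{sj}\mu| .
\]
\end{lemma}

\begin{proof}
A clipped atom of original mass $\lambda$ has mass $\lambda e^{-nd}$ in both
$r^{sn}\mu$ and $r^{sn}\mu'$. So the second measure comes from the first by moving
mass, upward if $s=1$ and downward if $s=-1$. Since $dv/d\ell\le e^{-|\ell|}$, the
score of the atom changes by at most $e^{-L}(d-L)$. Monotonicity gives
\begin{align*}
sH(r^{sn}\mu)-sH(r^{sn}\mu')&\le\sum\lambda e^{-nd}e^{-L}(d-L)\\
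&\le\frac{e^{-(n+1)L}}{n}\sum\lambda\bigl(1-e^{-n(d-L)}\bigr),
\end{align*}
where the sums are over the clipped atoms and we used $te^{-t}\le1-e^{-t}$. The last
sum is $|\mu|-|\mu'|$. Applying \eqref{eq:near} $n$ times gives
\[
|H(\mu)-sH(r^{sn}\mu)|\le\eps'\sum_{j=0}^{n-1}|r^{sj}\mu|,
\]
and the same holds for $\mu'$. Finally, $|r^{sj}\mu'|\le|r^{sj}\mu|$ for
$0\le j\le n$, because $e^{-jL}e^{-n(d-L)}\le e^{-jd}$.
\end{proof}

\xhdr{The schedule}
Let $\eta=\sqrt{\eps/\log(1/\eps)}$ and $\Lambda=\log(1/\eta)$. Define
\[
n_1=1,\qquad n_{k+1}=n_k+1+2\lfloor n_k/\Lambda\rfloor,\qquad
L_k=\frac{\log(1/(\eta n_k))}{n_k+1},
\]
and let $K$ be the first index with $n_K\ge\eta^{-2/3}$. Then $n_k$ has the parity
of $k$. For small $\eps$ we have $(1+1/\Lambda)n_k\le n_{k+1}\le3n_k$, so
$K=O(\Lambda^2)$ and $\eta\le\eta n_k\le\eta^{1/4}$ for $k\le K$. In this range the
$L_k$ are positive and decreasing, and
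\begin{equation}\label{eq:sched}
\Lambda/8\le n_kL_k\le\Lambda,\qquad e^{n_{k+1}L_k}\le\frac{e^2}{\eta n_k}.
\end{equation}
The second bound holds because $(n_{k+1}-n_k-1)L_k\le2n_kL_k/\Lambda\le2$.

Start from an interior distribution $\mu_0$, and obtain $\mu_k$ by clipping
$\mu_{k-1}$ at $(n_k,L_k)$. The coefficient of the lost mass in
Lemma~\ref{lem:clip} is exactly $\eta$ at every step, and the total mass lost is at
most $1$. Therefore
\begin{equation}\label{eq:total}
H(\mu_0)\le H(\mu_K)+\eta+2\eps'S,\qquad
S=\sum_{k=1}^K\ \sum_{j=0}^{n_k-1}\bigl|r^{(-1)^kj}\mu_{k-1}\bigr|.
\end{equation}

\xhdr{The accumulated error}
We claim that $S=O(1/(\eta\Lambda))$. Clipping is linear in the measure, so it
suffices to follow one atom of initial mass $1$. Just before step $k$, let its mass
be $\lambda_k\le1$, and let $d_k$ be its value of $(-1)^k\ell$. Step $k$ contributes
\[
S_k=\lambda_k\sum_{j=0}^{n_k-1}e^{jd_k}.
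\]
We have $S_1=1$. For $k\ge2$, the preceding step ensures that $d_k\le L_{k-1}$.

If $d_k\le L_{k-1}/2$, then \eqref{eq:sched} gives
\[
S_k\le n_ke^{n_kL_{k-1}/2}\le3e\sqrt{n_{k-1}/\eta}\le3e\,\eta^{-5/6}.
\]
These steps contribute $O(\Lambda^2\eta^{-5/6})=O(1/(\eta\Lambda))$ in total. At every
other step $k\ge2$ we have $L_{k-1}/2<d_k\le L_{k-1}$, and so
\begin{equation}\label{eq:term}
S_k\le\lambda_k\frac{e^{n_kd_k}}{d_k},\qquad
\frac{e^{n_kd_k}}{d_k}\le\frac{2e^2}{\eta n_{k-1}L_{k-1}}\le\frac{16e^2}{\eta\Lambda}.
\end{equation}
We divide these remaining steps according to whether the atom has been moved.

Before it is moved, $d_k$ has the same value $d$ at all of them, and
\[
(n_k-n_{k-1})\,d\ge\frac{n_{k-1}L_{k-1}}{2\Lambda}\ge\frac1{16}.
\]
So $e^{n_kd}/d$ grows by a factor of at least $e^{1/16}$ from each such step to the
next. The sum of these terms is at most a constant times the last one, which is
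bounded by \eqref{eq:term}.

Once the atom has been moved, it is moved again at every second step. Such a step $k$
multiplies its mass by $e^{-n_k(L_{k-2}-L_k)}$. Since
\[
\frac{L_{k-2}}{L_k}\ge\frac{n_k+1}{n_{k-2}+1}\ge1+\frac1{2\Lambda},
\]
this factor is at most $e^{-n_kL_k/(2\Lambda)}\le e^{-1/16}$. So the masses
$\lambda_k$ after the first move have a bounded sum, and \eqref{eq:term} again gives
a total of $O(1/(\eta\Lambda))$. This proves the claim.

\xhdr{When all scores are close to one half}
Every atom of $\mu_K$ has $|\ell|\le L$, where
$L=L_{K-1}\le3\Lambda\eta^{2/3}$. Let $\alpha=\mu_K/|\mu_K|$, and consider the profile
\eqref{eq:chain} with this negative class. It has $m=\int r\,d\alpha$. By
Lemma~\ref{lem:formula} and the inequality $x\le y$,
\[
x\le e^{21\eps}m(1-y)\le e^{21\eps}m(1-x),
\]
so $x\le m/(1+m)+O(\eps)$. On the support of $\alpha$ we have $r=m+O(L)$. Expanding
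$v=r/(1+r)$ around $r=m$ gives $\int v\,d\alpha=m/(1+m)+O(L^2)$. Since
$|\mu_K|\le1$, it follows that $H(\mu_K)\le O(\eps+L^2)=O(\eta)$.

Substituting into \eqref{eq:total}, we obtain
$H(\mu_0)\le O(\eta+\eps/(\eta\Lambda))$. Since $\Lambda\ge\frac12\log(1/\eps)$, this
is $O(\eta)$, which is the upper bound in Theorem~\ref{thm:approx}.

\section{Conclusion}

A calibrated score carries enough information to recover a group's base rate from
the arithmetic means of its two classes. We have shown that among regular averages,
only the arithmetic mean and its tilts have this property. So consider two
calibrated tools, one audited by mean scores and the other by trimmed means. When
base rates differ, the first must fail its audit unless it predicts perfectly.
Whether the second fails depends on the tool and the population.

Several questions remain. Theorem~\ref{thm:main} covers averages that are not
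regular, but for them it supplies only reversals, and we have not determined when
exact balance is possible. For a given average and a given instance, one would like
to decide whether a fair assignment exists and to find the most accurate one.
Finally, with more than two outcomes the scores lie in a simplex, and it is not clear
which notion of monotonicity would single out the mean.

\section*{Appendix: Optimality of the Rate}

We perturb the arithmetic mean by an excess that alternates in sign along a long
finite stretch of the chain. The alternation then fails only at the two ends of the
stretch, where the failure is exponentially small.

\xhdr{The construction}
Fix an integer $N\ge2$, and let $\tau(t)=\max(0,1-N|t|)$. For a measure $\mu$, put
\[
V_n(\mu)=\int e^{n\ell}\,\tau(\ell+1)\,d\mu,\qquad
W_n(\mu)=\int e^{n\ell}\,\tau(\ell-1)\,d\mu,
\]
where the integrands are $0$ at the scores $0$ and $1$. For $W\ge V\ge0$, define
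\[
G(V,W)=\max\bigl(0,\min(W-V,\,2V-W)\bigr),\qquad G(W,V)=-G(V,W).
\]
The function $G$ is homogeneous of degree one and $2$-Lipschitz in each argument. It
satisfies $|G|\le\min(V,W)$, and it vanishes unless $V/2<W<2V$. With
$a=1/(2000Ne^N)$, set
\[
H(\mu)=a\sum_{n=-N}^N(-1)^n\,G\bigl(V_n(\mu),W_n(\mu)\bigr),
\]
and for distributions let $M(\mu)=\int v\,d\mu+H(\mu)$.

\xhdr{$M$ is a symmetric regular average}
Joint continuity is clear. The two integrands have disjoint supports, so $H$ vanishes
on point masses. Reflecting the scores exchanges $V_n$ with $W_{-n}$, and so changes
the sign of $H$.

For monotonicity, note that the integrands are supported in $|\ell|\le1+1/N$, where
$d\ell/dv\le10$. For $|n|\le N$ they are therefore Lipschitz in $v$ with constant
$20Ne^{|n|+1}$. Since $\sum_{|n|\le N}e^{|n|}\le4e^N$, moving mass $\lambda$ through a
distance $t$ changes $H$ by at most $320e\,aNe^N\lambda t\le\lambda t/2$. The same
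move changes the mean by $\lambda t$, so $M$ is monotone. Moving all the mass to $0$
or to $1$ also shows that
\begin{equation}\label{eq:half}
|H(\mu)|\le\tfrac12\min\Bigl(\int v\,d\mu,\ \int(1-v)\,d\mu\Bigr).
\end{equation}

\xhdr{The reversal gap is small}
Take a profile with some score in $(0,1)$, and let
$E=\int v\,d\alpha=m\int(1-v)\,d\beta>0$. Then
\[
x=E+H(\alpha),\qquad m(1-y)=E-H(m\beta),
\]
and both quantities are at least $E/2$ by \eqref{eq:half}. By \eqref{eq:cal} we have
$V_n(m\beta)=V_{n+1}(\alpha)$, and likewise for $W_n$. So the sum
$H(\alpha)+H(m\beta)$ telescopes, leaving
\[
|x-m(1-y)|\le a\bigl(W_{-N}(\alpha)+V_{N+1}(\alpha)\bigr)\le9ae^{1-N}E.
\]
The last step uses the facts that both integrands are at most $e^{1-N}$, and that
$v\ge1/9$ on their disjoint supports. It follows that $\log m$ is within
$18ae^{1-N}$ of $\log(x/(1-y))$.

In a reversal $y_1<1$ and $x_2>0$, so both profiles have a score in $(0,1)$. Since
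$x/(1-y)$ increases in both variables,
\[
\Gamma(M)\le\eps_N:=36ae^{1-N}=\Theta\bigl(e^{-2N}/N\bigr).
\]

\xhdr{The distance from the mean is large}
Let $\mu$ have mass $2/5$ at $\ell=-1$ and mass $3/5$ at $\ell=1$. Then
$W_n/V_n=\frac32e^{2n}$, so only $n=0$ contributes to $H$, and
\[
M(\mu)-M_1(\mu)=a/5=\Theta\bigl(e^{-N}/N\bigr)
=\Theta\Bigl(\sqrt{\eps_N/\log(1/\eps_N)}\Bigr).
\]
Given a small $\eps$, take the least $N$ with $\eps_N\le\eps$. Consecutive values of
$\eps_N$ have bounded ratio, so $\eps_N=\Theta(\eps)$. This gives the lower bound in
Theorem~\ref{thm:approx}.

\end{document}
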